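# The Price of Local Sparsity in Ultra-high Dimensional Quantile Regression with a Continuous Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse composite quantile regression assumes that one small set of covariates serves a whole interval of quantile levels (global sparsity). We study what is lost when at most $s$ covariates are active at each level but the active set may change (local sparsity). Suppose that $s\ge2$, $\log p\ge(\log n)^3$, $r=s\log(p)/n$ is small, and the conditional distribution function is continuous. We impose no density, moment or design condition. For the mean squared conditional Kolmogorov distance on the interval, the minimax risk is of order $r$ under global sparsity. Under local sparsity it lies between the orders $r\log(1/r)$ and $r\log^2(1/r)$. For bounded responses, the upper bound carries over to the excess check loss integrated over interior levels. In contrast, sparse composite quantile regression has worst-case excess loss of order at least $r^{2/3}$ under local sparsity, for every nonrandom model size up to a small multiple of $n/\log p$. If atoms are allowed, no estimator beats $r^{2/3}$. Our estimator is explicit but not computationally efficient.

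**Keywords:** Conditional distribution; Local sparsity; Minimax lower bound; Quantile regression; Ultra-high dimensional data.

## 1 Introduction

In heterogeneous data with many covariates, the variables that drive the lower part of the response distribution need not be those that drive the upper part. Quantile regression (Koenker and Bassett (1978)) describes this by letting the coefficients vary with the quantile level.

There are two ways to impose sparsity over an interval of levels. Local sparsity (LS) bounds the number of active covariates at each level. Under LS, Belloni and Chernozhukov (2011) obtained the squared-error rate $r=s\log(p)/n$, uniformly over levels, assuming regular conditional densities bounded away from zero and a restricted eigenvalue condition. Global sparsity (GS), used by Zheng, Peng and He (2015), bounds the size of the union of the active sets. Qu, Hao and Sun (2022) adopted GS to obtain a parsimonious model. Their sparse composite quantile regression (SCQR) minimizes the integrated check loss under a joint $\ell_0$ constraint. They proved screening and estimation consistency under a curvature condition, and compared prediction errors with those of level-by-level selection.

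Fast rates for the check loss usually rest on such curvature; see Steinwart and Christmann (2011), and Chen and Lee (2023) for $\ell_0$ methods. Another line of work bounds the integrated loss through assumptions on the conditional distribution function (Pic et al. (2022); Madrid Padilla, Madrid Padilla and Chatterjee (2025)). The latter authors obtained the rate $n^{-2/3}$ under monotonicity. Since LS with step-function covariates allows monotone staircases, one might expect the exponent $2/3$ under LS as well.

We ask how far GS and the curvature condition can be relaxed when the goal is to estimate the conditional distribution or to predict. The table gives the minimax orders that we prove. It assumes $s\ge2$, $\log p\ge(\log n)^3$ and small $r$. The last column is for bounded responses and interior levels.

| Model | Squared Kolmogorov distance | Excess check loss |
|---|---|---|
| GS, continuous response | $r$ | $r$ |
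| LS, continuous response | between $r\log(1/r)$ and $r\log^2(1/r)$ | between $r$ and $r\log^2(1/r)$ |
| LS, atoms allowed | at least $r^{2/3}$ | at least $r^{2/3}$ |

Our main contribution is the middle row, which to our knowledge is new. Continuity alone gives the exponent one under LS. A decision-tree construction shows that, in Kolmogorov distance, LS nevertheless costs at least one logarithm. We also show that SCQR and levelwise best subset selection cannot beat $r^{2/3}$ under LS, even with bounded densities, over the ranges of nonrandom model sizes in Theorem 3. Both can therefore be improved by a power of $r$.

The estimator borrows several ideas. Choosing a forecast against which no test can gain is the principle of defensive forecasting (Vovk, Takemura and Shafer (2005)). Related devices appear in Blum and Mansour (2007) and, for prediction intervals, in Gupta et al. (2022). Our forecast maximizes an interval-censored likelihood as in Turnbull (1976), and is averaged over time as in Yang and Barron (1999). The passage from increments to a supremum adapts the Rademacher–Menshov argument.

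Section 2 defines the model and losses, and Section 3 gives the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Some Preliminaries

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,x_1,\ldots,x_p)^\top$. Let $F(y|\mathbf X)$ be the conditional distribution function, and let $Q(\tau|\mathbf X)=\inf\{y:F(y|\mathbf X)\ge\tau\}$. For a fixed interval $\Theta=[a,b]\subset(0,1)$, the model is

$$Q(\tau|\mathbf X)=\mathbf X^\top\boldsymbol\beta^\star_\tau,\qquad\tau\in\Theta.\tag{1}$$

Put $M^\star(\tau)=\{j\ge1:\beta^\star_{\tau,j}\ne0\}$. Let $\mathcal P(s,S)$ consist of all laws satisfying (1) for which $F(\cdot|\mathbf X)$ is continuous and

$$\max_{\tau\in\Theta}|M^\star(\tau)|\le s,\qquad\Big|\bigcup_{\tau\in\Theta}M^\star(\tau)\Big|\le S.$$

Thus $S=s$ is GS and $S=p$ is LS. Let $\mathcal P_b(s,S)$ be the subclass in which $0\le Y\le1$, all $|x_j|\le1$, and $Y$ has a conditional density bounded by 2.

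Write $[u]_\Theta$ for the point of $\Theta$ nearest to $u$, and $E_X$ for expectation over a new covariate vector. The squared conditional Kolmogorov distance is

$$\mathcal D(\hat F)=E_X\,\delta(\mathbf X)^2,\qquad\delta(\mathbf x)=\sup_y\big|[\hat F(y|\mathbf x)]_\Theta-[F(y|\mathbf x)]_\Theta\big|.$$

The supremum is inside the expectation, so the worst level may depend on the covariates.

For prediction, fix $\Theta_0=[a_0,b_0]$ with $a<a_0<b_0<b$, and suppose that $0\le Y\le1$. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The excess of the prediction error used by Qu, Hao and Sun (2022) is

$$\mathcal E(\hat Q)=\int_{\Theta_0}E_{X,Y}\big[\rho_\tau\{Y-\hat Q(\tau|\mathbf X)\}-\rho_\tau\{Y-Q(\tau|\mathbf X)\}\big]d\tau.$$

Here $\hat Q$ is first truncated to $[0,1]$. Truncation never increases the loss, so our lower bounds also hold without it. For $v,q\in[0,1]$,

$$\rho_\tau(Y-v)-\rho_\tau(Y-q)=\int_0^1\{I(Y\le y)-\tau\}\{I(v>y)-I(q>y)\}\,dy.\tag{2}$$

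It follows that

$$\mathcal E(\hat Q)=E_X\int_{\Theta_0}\int_0^1|F(y|\mathbf X)-\tau|\,\big|I\{\hat Q(\tau|\mathbf X)>y\}-I\{Q(\tau|\mathbf X)>y\}\big|\,dy\,d\tau.\tag{3}$$

### 2.2 Two Check-Loss Estimators

Let $\theta_0=b_0-a_0$ and $\tau_k=a_0+k\theta_0/K$. The SCQR estimator of size $t$ minimizes

$$\mathcal U_n=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(Y_i-\mathbf X_i^\top\boldsymbol\beta_k)$$

over vectors $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_K$ that together use at most $t$ covariates. It predicts $\mathbf X^\top\hat{\boldsymbol\beta}_k$ on $(\tau_{k-1},\tau_k]$.

The levelwise estimator, SQR, minimizes the empirical check loss separately at each $\tau\in\Theta_0$, using at most $t$ covariates at that level. Both estimators have free intercepts. Any measurable choice of minimizers is allowed.

## 3 Estimation Algorithm

When $F$ is continuous, the band between the quantile curves at levels $\tau$ and $\tau+w$ has conditional probability exactly $w$. We seek one conditional distribution that nearly respects these probabilities at every dyadic scale.

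Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For each set $M$ of $s$ covariates, consider the functions $g(\mathbf x)=\mathbf x^\top\boldsymbol\beta$ with rational coefficients and slopes supported in $M$. For each attainable pattern $(I\{Y_i\le g(\mathbf X_i)\})_{i\le n_1}$, keep the first such function in a fixed enumeration. Call the resulting finite set $\mathcal G_M$, and let $\mathcal G=\bigcup_M\mathcal G_M$.

Put $L=\lceil\frac12\log_2(1/r)\rceil$ and $w_k=(b-a)2^{-k}$. A *chain* of depth $k\in\{0,\ldots,L\}$ is a tuple $e=(g_0,\ldots,g_{2^k})$ with $g_j\in\mathcal G_{M_j}$ and $|\bigcup_jM_j|\le S$. It is *ordered at* $\mathbf x$ if $g_0(\mathbf x)<\cdots<g_{2^k}(\mathbf x)$. These points then cut the real line into $2^k+2$ bands $B_{e,j}(\mathbf x)$, each cut point belonging to the band on its left. The nominal probabilities of the bands are

$$q_e=(a,w_k,\ldots,w_k,1-b).$$

Given positive weights $W_e$, let the forecast $P(\cdot|\mathbf x)$ maximize

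$$\sum_{e\text{ ordered at }\mathbf x}W_e\sum_jq_{e,j}\log P\{B_{e,j}(\mathbf x)|\mathbf x\}\tag{4}$$

over probability vectors on $\{g(\mathbf x):g\in\mathcal G\}\cup\{1+\max_{g\in\mathcal G}g(\mathbf x)\}$. Take the maximizer of least Euclidean norm. If $e$ is ordered at $\mathbf x$ and $y\in B_{e,j}(\mathbf x)$, put

$$R_e(\mathbf x,y)=q_{e,j}/P\{B_{e,j}(\mathbf x)|\mathbf x\}.$$

If $e$ is not ordered at $\mathbf x$, put $R_e(\mathbf x,y)=1$.

**Proposition 1.** *The forecast exists, all $R_e$ are finite, and $\sum_eW_eR_e(\mathbf x,y)\le\sum_eW_e$ for every $\mathbf x$ and $y$.*

**Algorithm 1.**

*Step 1.* Give each chain of depth $k$ the weight $1/\{(L+1)N_k\}$, where $N_k$ is the number of such chains.

*Step 2.* For $i=n_1+1,\ldots,n$, let $P_i$ be the forecast for the current weights. Then multiply each $W_e$ by $\{1+R_e(\mathbf X_i,Y_i)\}/2$.

*Step 3.* Return the distribution function $\hat F(\cdot|\mathbf x)$ of $\hat P(\cdot|\mathbf x)=n_2^{-1}\sum_iP_i(\cdot|\mathbf x)$, and its quantile function $\hat Q$.

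## 4 Theoretical Properties

Positive constants $c,C,r_0$ depend only on $\Theta$ and $\Theta_0$, and $c,C$ may change from line to line. We work under the following condition, with $r_0$ sufficiently small.

**(A)** $2\le s\le S\le p$, $\ \log p\ge(\log n)^3$, and $r=s\log(p)/n\le r_0$.

The cost of a changing active set is measured by

$$\Lambda=1+\log\min\{S/s,\,1/r\}.$$

### 4.1 Upper Bound

**Theorem 1.** *Under (A), Algorithm 1 satisfies*

$$\sup_{\mathcal P(s,S)}E\,\mathcal D(\hat F)\le Cr\Lambda^2.$$

The design may be arbitrarily collinear, and the response need not have a density or any moment. For $S=p$, the proof needs only $p\ge n$ in place of $\log p\ge(\log n)^3$.

**Corollary 1.** *Under (A), for every law in $\mathcal P(s,S)$, Algorithm 1 satisfies*

$$E\,E_X\sup_{\tau\in\Theta_0}\big[F\{\hat Q(\tau|\mathbf X)|\mathbf X\}-\tau\big]^2\le Cr\Lambda^2.$$

*If also $0\le Y\le1$, then $E\,\mathcal E(\hat Q)\le Cr\Lambda^2$.*

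### 4.2 Lower Bounds for All Estimators

**Theorem 2.** *Under (A),*

$$\inf_{\hat F}\sup_{\mathcal P_b(s,S)}E\,\mathcal D(\hat F)\ge cr\Lambda,\qquad\inf_{\hat Q}\sup_{\mathcal P_b(s,S)}E\,\mathcal E(\hat Q)\ge cr.$$

*These bounds remain true if the design distribution is known and the conditional densities lie between $1/2$ and $3/2$ on $[0,1]$.*

By Theorems 1 and 2, the minimax Kolmogorov risk is of order $r$ when $S/s$ is bounded. It is of strictly larger order when $S/s\to\infty$ and $r\to0$.

Continuity cannot be dropped from Theorem 1. The next example is a sparse version of the familiar staircase construction for monotone regression.

**Proposition 2.** *Assume (A), and consider all laws satisfying (1) with binary $Y$, binary covariates and $\max_\tau|M^\star(\tau)|\le s$. Over this class, the minimax risks for $\mathcal E$ and $\mathcal D$ are both at least $cr^{2/3}$.*

### 4.3 Lower Bounds for Check-Loss Estimators

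**Theorem 3.** *Assume (A), and let $t\ge1$ be nonrandom with $t\log(p)/n\le r_0$.*

*(i) For every nonrandom $K\ge1$, SCQR of size $t$ satisfies $\sup_{\mathcal P_b(s,p)}E\,\mathcal E\ge cr^{2/3}$.*

*(ii) SQR of size $t$ satisfies $\sup_{\mathcal P_b(1,p)}E\,\mathcal E\ge c\{t\log(p)/n\}^{2/3}$. This is at least $cr^{2/3}$ when $t\ge s$.*

Algorithm 1 has excess loss $O\{r\log^2(1/r)\}$ on both classes. For example, let $\log p\asymp n^{\xi_0}$ and $s\asymp n^{\xi_1}$, with $\xi_0>0$ and $\xi=1-\xi_0-\xi_1>0$. The worst-case loss then falls from at least $cn^{-2\xi/3}$ to at most $Cn^{-\xi}\log^2n$. By Theorem 2, the exponent $\xi$ cannot be improved.

**Remark 1.** Theorem 3 does not contradict Qu, Hao and Sun (2022), whose theory assumes that $t$ covers the union of the active sets. It shows what their estimator loses when that assumption is weakened to LS.

## 5 Conclusions

Under (A) and for a continuous response, replacing GS by LS multiplies the minimax Kolmogorov risk by a factor between the orders $\log(1/r)$ and $\log^2(1/r)$. The two check-loss estimators pay a polynomial price in prediction.

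We have not closed the gap between one and two logarithms, and we do not know whether any logarithm is needed for $\mathcal E$. Algorithm 1 uses $s$ and $S$, enumerates exponentially many chains, and does not return a sparse model. Our results concern estimation and prediction rather than screening, and Theorem 3 does not cover data-driven choices of $t$.

## Supplementary Material

Condition (A) forces $n$ to be large and $p\ge n^{10}$. Put $\kappa=\min(a_0,1-b_0)$. In each example, $\mathbf X$ is a fixed function of auxiliary variables, and the conditional law of $Y$ given those variables depends only on $\mathbf X$. Unused covariates are set to zero.

### S1 Standard Tools

Let a class of sets cut out at most $\Pi(m)$ subsets from any $m$ points. We use two results from Devroye, Györfi and Lugosi (1996, Theorems 12.5 and 12.7), for a sample of size $m$.

**(V1)** The probability that some empirical frequency differs from its expectation by more than $u$ is at most $8\Pi(m)e^{-mu^2/32}$.

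**(V2)** Select a member that agrees on the sample with a fixed member. The probability that their symmetric difference has mass above $u$ is at most $2\Pi(2m)2^{-mu/2}$.

By Sauer's lemma, $\Pi(m)\le(m+1)^{s+1}$ for affine halfspaces in $s$ fixed covariates. The same bound holds for the sets $\{y\le\mathbf x^\top\boldsymbol\beta\}$ with slopes supported on those covariates.

The next two lemmas are standard, and we include short proofs. The first is an offset inequality of the type studied by Liang, Rakhlin and Sridharan (2015). Write $\mathbb P$ and $\mathbb P_n$ for population and sample averages.

**Lemma 1.** *Let a class of functions with values in $[-1,1]$ have at most $\Pi$ restrictions to any $n$ points. For $0<\eta\le1$,*

$$E\sup_f\{(\mathbb P-\mathbb P_n)f-\eta\,\mathbb P|f|\}\le\frac{9\log\Pi}{2n\eta}.$$

*Proof.* With $\tilde f=f-\eta|f|/2$, the expression in braces equals $(\mathbb P-\mathbb P_n)\tilde f-\frac\eta2(\mathbb P+\mathbb P_n)|f|$. Symmetrization bounds its expected supremum by $(2/n)E\sup_fT_f$, where $T_f=\sum_i(\sigma_i\tilde f_i-\eta|f_i|/2)$ and the $\sigma_i$ are independent fair signs. Since $\tilde f^2\le9|f|/4$, we have $E_\sigma\exp(4\eta T_f/9)\le1$. Hence $E_\sigma\sup_fT_f\le9\log\Pi/(4\eta)$. ∎

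**Lemma 2.** *Let $\sigma_{ih}$ be independent fair signs. If $J\ge2$, $m\ge\log J$ and all $|\alpha_i|\ge1$, then*

$$E\max_{h\le J}\sum_{i\le m}\alpha_i\sigma_{ih}\ge c\sqrt{m\log J}.$$

*Proof.* Split the indices into $k=\min(m,\lfloor\log_2J\rfloor)$ blocks of size at least $\lfloor m/k\rfloor$. Write each block sum as its modulus times an independent fair sign. By Khintchine's inequality, each modulus has mean at least $c\sqrt{m/k}$.

Choose the first $h\ge2$ whose $k$ signs are all positive. It exists with probability at least $1-(1-2^{-k})^{2^k-1}\ge1/2$. Otherwise choose $h=1$, which contributes mean zero. The chosen sum has mean at least $c\sqrt{mk}$. ∎

### S2 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof of Proposition 1.** Every band contains a point of the permitted support, so (4) is finite at the uniform distribution. It is concave and upper semicontinuous on a simplex. Its maximizers therefore form a nonempty compact convex set, and they give every band positive mass.

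The derivative of (4) at a maximizer, in the direction of the point mass at a support point $y$, is $\sum_eW_e\{R_e(\mathbf x,y)-1\}$. It must be nonpositive. Finally, every real $y$ belongs to exactly the same bands as some support point. ∎

**Proof of Theorem 1.**

*Step 1: chains near the truth.* Let $\mathcal T_k=\{a+jw_k:0\le j\le2^k\}$. For $\tau\in\mathcal T_L$, choose nonrandom sets $M_\tau\supseteq M^\star(\tau)$ of size $s$, all inside one set of size $S$.

By continuity, almost surely no observation lies on the curve $Q(\tau|\cdot)$. Some rational coefficient vector thus has the same pattern as this curve on the first $n_1$ observations. Let $g_\tau\in\mathcal G_{M_\tau}$ represent that pattern.

Continuity also gives $F\{Q(\tau|\mathbf X)|\mathbf X\}=\tau$. The sets $\{y\le g_\tau(\mathbf x)\}$ and $\{y\le Q(\tau|\mathbf x)\}$ therefore have a symmetric difference of mass $E_X|F\{g_\tau(\mathbf X)|\mathbf X\}-\tau|$. Define

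$$\zeta_k(\mathbf x)=\sum_{\tau\in\mathcal T_k}|F\{g_\tau(\mathbf x)|\mathbf x\}-\tau|.$$

Integrating (V2) gives

$$E\,E_X\zeta_k(\mathbf X)\le C2^ks\log(n)/n.\tag{5}$$

Let $e_k=(g_\tau)_{\tau\in\mathcal T_k}$. This chain is ordered at $\mathbf x$ whenever $\zeta_k(\mathbf x)<w_k$. Whenever it is ordered, the vector of its true band probabilities is within $2\zeta_k(\mathbf x)$ of $q_{e_k}$ in $\ell_1$ distance.

*Step 2: the estimated band probabilities.* For positive probability vectors $q$ and $v$, put

$$\Delta(q,v)=\sum_j\frac{(q_j-v_j)^2}{q_j+v_j},\qquad z_j=\frac{q_j-v_j}{q_j+v_j}\in[-1,1].$$

The function $\Delta$ is convex in $v$. Since $\sum_j(q_j+v_j)z_j=0$, we have $\sum_jq_jz_j=\Delta(q,v)/2$. The inequality $\log u\ge1-1/u$ now gives, for any probability vector $q'$,

$$\sum_jq'_j\log\frac{1+q_j/v_j}2\ \ge\ \sum_jq'_jz_j\ \ge\ \frac12\Delta(q,v)-\|q'-q\|_1.\tag{6}$$

By Proposition 1, the total weight in Algorithm 1 never exceeds one. In particular, the final weight of $e_k$ is at most one, so

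$$\sum_{i>n_1}\log\frac{1+R_{e_k}(\mathbf X_i,Y_i)}2\le\log\{(L+1)N_k\},\tag{7}$$

where the $i$th ratio is computed from $P_i$.

If $e_k$ is ordered at $\mathbf x$, let $\Delta_k(\mathbf x)=\Delta(q_{e_k},v)$, where $v$ lists its band probabilities under $\hat P(\cdot|\mathbf x)$. Otherwise let $\Delta_k(\mathbf x)=0$. Both $e_k$ and the rule $P_i$ are determined by the observations preceding $i$. Take conditional expectations in (7), apply (6) with the true band probabilities as $q'$, and use convexity. This yields

$$E\,E_X\Delta_k\le\frac2{n_2}E\log\{(L+1)N_k\}+4E\,E_X\zeta_k.\tag{8}$$

Counting supports and patterns gives

$$N_k\le\min\big\{p^{s(2^k+1)},\ p^SS^{s(2^k+1)}\big\}\,(n+1)^{(s+1)(2^k+1)}.$$

Put $A_k=2^{-k}(\Delta_k+\zeta_k)$. By (5) and (8),

$$E\,E_XA_k\le C\min\Big\{r,\ \frac{rS}{2^ks}+\frac{s\log(nS)}n\Big\}.\tag{9}$$

*Step 3: chaining, stopped separately at each $\mathbf x$.* We claim that

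$$\delta(\mathbf x)\le2^{-L}+3\sum_{k=0}^L\sqrt{A_k(\mathbf x)}.\tag{10}$$

Suppress $\mathbf x$. Call depth $k$ *good* if $\Delta_k+\zeta_k<w_k$. At a bad depth, $w_k\le\sqrt{A_k}$. If depth zero is bad, (10) follows from $\delta\le w_0$.

At a good depth, $e_k$ is ordered. Suppose that the $\hat P$-probability of an interior band differs from $w_k$ by $u\ge0$. Then $u^2\le\Delta_k(2w_k+u)$. Since $\Delta_k<w_k$, this implies $u\le2w_k$, and hence

$$u\le2\sqrt{w_k\Delta_k}\le2\sqrt{A_k}.$$

At depth zero, the two outer bands have errors at most $\sqrt{2\Delta_0}\le2\sqrt{A_0}$.

Let $k\le L$ be the largest index such that depths $0,\ldots,k$ are all good. Every new point of $\mathcal T_j$ is adjacent to a point of $\mathcal T_{j-1}$. By induction, for $\tau\in\mathcal T_k$,

$$|\hat F(g_\tau)-\tau|\le2\sum_{j\le k}\sqrt{A_j}.$$

Also $|F(g_\tau)-\tau|\le\zeta_k\le\sqrt{A_k}$. Monotonicity of $F$ and $\hat F$ handles points between successive cut points, and clipping to $\Theta$ handles the two outer bands. Thus

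$$\delta\le w_k+3\sum_{j\le k}\sqrt{A_j}.$$

If $k=L$, then $w_k\le2^{-L}$. Otherwise $w_k=2w_{k+1}\le2\sqrt{A_{k+1}}$. This proves (10).

*Step 4: summation.* By Minkowski's inequality,

$$(E\mathcal D)^{1/2}\le\sqrt r+3\sum_{k=0}^L(E\,E_XA_k)^{1/2}.$$

If $S/s\ge1/r$, use the first bound in (9) and $L+1\le C\Lambda$. Otherwise $S\le n$. Use the first bound when $2^k\le S/s$, and the second for the remaining $k$. The sum is then at most

$$C\Lambda\sqrt r+C\log(n)\sqrt{s\log(n)/n}\le C\Lambda\sqrt r,$$

by (A). ∎

**Proof of Corollary 1.** Let $\gamma=\min(a_0-a,b-b_0)$. Suppose first that $\delta(\mathbf x)<\gamma$, and let $\tau\in\Theta_0$.

Since $\hat F(\hat Q)\ge\tau$, we have $F(\hat Q)\ge\tau-\delta$. For $y<\hat Q$ we have $\hat F(y)<\tau$, and so $F(y)\le\tau+\delta$. Continuity gives $|F(\hat Q)-\tau|\le\delta$.

The integrand in (3) vanishes unless $\tau$ lies between $F(y)$ and $\hat F(y)$. In that case neither value is clipped, so they differ by at most $\delta$. The integral over $\tau$ is therefore at most $\delta^2/2$.

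When $\delta\ge\gamma$, both conditional losses are at most $1\le\delta^2/\gamma^2$. Theorem 1 completes the proof. The argument also shows, without using continuity, that for $0\le Y\le1$ and any distribution estimate $\hat F$ with quantiles $\hat Q$,

$$\mathcal E(\hat Q)\le\gamma^{-2}\mathcal D(\hat F).\tag{11}$$

∎

### S3 Proof of Theorem 2

We hide a perturbation at every node of a decision tree. The tree is arranged so that the perturbations along each path add up at the leaf.

*Step 1: construction.* Set

$$m=\lfloor s/2\rfloor,\qquad d=\max\big\{1,\lfloor\tfrac14\log_2\min(S/s,1/r)\rfloor\big\},$$

$$J=\lfloor p^{1/(4d)}\rfloor,\qquad\epsilon^2=\frac{m\theta_0\log J}{64n}.$$

Then $d\asymp\Lambda$, $\epsilon^2\asymp r/d$ and $\log J\ge c\log^2n$. Since $2^d\le\max(2,r^{-1/4})$, a small $r_0$ ensures that

$$8d\epsilon2^d\le\theta_0.\tag{12}$$

The nodes at depth $k$ are the $2^k$ dyadic subintervals of $\Theta_0$. For a node $T$, let $\phi_T$ vanish outside $T$ and interpolate linearly the values $0,1,0,-1,0$ at five equally spaced points spanning $T$.

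Let $W$ be uniform on $\{1,\ldots,m\}$. Let $Z_{k,h}$, for $0\le k<d$ and $1\le h\le J$, be independent fair signs, independent of $W$. A parameter $\omega$ assigns a label $\omega(l,T)\in\{1,\ldots,J\}$ to every $l\le m$ and every node $T$ of depth less than $d$.

Start at $T_0=\Theta_0$, and put $\sigma_k=Z_{k,\omega(W,T_k)}$. Let $T_{k+1}$ be the left half of $T_k$ if $\sigma_k=1$, and the right half otherwise. Given $(W,Z)$, the response has distribution function

$$F_\omega(y)=y+\epsilon\sum_{k<d}\sigma_k\phi_{T_k}(y),\qquad0\le y\le1.\tag{13}$$

Since $|\phi_T'|=4/|T|$ on $T$, (12) puts the density in $[1/2,3/2]$. The same holds for every partial sum in (13). The null law is $F_0(y)=y$.

*Step 2: sparsity.* If $d=1$, the quantile function $Q_\omega$ is affine in $\sigma_0$. The $mJ\le p$ covariates $I(W=l)Z_{0,h}$ then give a model with at most $m$ active covariates in total.

Suppose that $d\ge2$. The function $F_\omega$ is one of $2^d$ piecewise linear functions, determined by the leaf $T_d$. Let $\mathcal T$ collect the values of all these functions at their knots in $\Theta_0$, including $a_0$ and $b_0$. This set does not depend on $\omega$, and $|\mathcal T|\le4^{d+1}$. Take as covariates all distinct functions

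$$I(W=l)\{Q_\omega(\tau|W,Z)-\tau\},\qquad l\le m,\quad\tau\in\mathcal T,\quad\omega\text{ arbitrary}.\tag{14}$$

The function $Q_\omega(\tau)-\tau$ vanishes outside $\Theta_0$ and is linear between consecutive points of $\mathcal T$. Hence (1) holds with at most $2m\le s$ active covariates at each level, and at most $m4^{d+1}\le S$ in total.

It remains to count the functions (14). The value $Q_\omega(\tau)$ is determined by $F_\omega$ on the window $[\tau-d\epsilon,\tau+d\epsilon]$. By (12), this window meets at most two nodes at each depth. Whether the path visits a node depends only on its ancestors, which also meet the window. For fixed $l$ and $\tau$, the function (14) thus depends on at most $2d$ labels.

There are consequently at most $m4^{d+1}J^{2d}\le p$ covariates. All our laws share this design and belong to $\mathcal P_b(s,S)$.

*Step 3: separation.* The signs $\sigma_k$ are independent and fair. Draw $y$ uniformly from $T_d$. Conditionally on $T_{k+1}$, this point is uniform on $T_{k+1}$. On that interval $\sigma_k\phi_{T_k}$ is a positive tent of height one, with mean $1/2$. Therefore

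$$E_X\sup_{y\in\Theta_0}|F_\omega(y)-y|\ge d\epsilon/2.\tag{15}$$

Clipping has no effect here, because $F_\omega$ maps $\Theta_0$ onto itself.

*Step 4: indistinguishability.* Give the labels independent uniform priors. Let $P^k_\omega$ be the law of $(W,Z,Y)$ when only the first $k$ terms of the sum in (13) are kept, and let $f^k$ be its conditional density.

Fix the labels at depths below $k$, so that $P^k=P^k_\omega$ is fixed. Let $\omega$ and $\omega'$ be two choices of the $m2^k$ labels at depth $k$, agreeing in $H$ places. Each pair $(l,T)$ at that depth is reached with probability $1/(m2^k)$, and $\int(\phi'_T)^2/f^k\le32\cdot2^k/\theta_0$. Distinct labels give orthogonal signs. Hence

$$\int\frac{dP^{k+1}_\omega\,dP^{k+1}_{\omega'}}{dP^k}\le1+\frac{32\epsilon^2H}{m\theta_0}=1+\frac{H\log J}{2n}.$$

The $\chi^2$ divergence from $(P^k)^{\otimes n}$ of the mixture of $(P_\omega^{k+1})^{\otimes n}$ over these labels is thus at most

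$$EJ^{H/2}-1\le(1+J^{-1/2})^{m2^k}-1\le1/n.$$

The last inequality uses $\log J\ge c\log^2n$. Average over the earlier labels and add the total variation distances over $k<d$. The full mixture is within $d/\sqrt n\le1/2$ of the null law in total variation.

*Step 5: conclusion.* The square root of $\mathcal D$ obeys the triangle inequality. By (15), an estimate within $d\epsilon/4$ of $F_0$ is at least $d\epsilon/4$ from every $F_\omega$. The maximum risk is therefore at least

$$\tfrac14(d\epsilon/4)^2\ge cr\Lambda.$$

For $\mathcal E$, repeat the construction with $d=1$. The density bounds give

$$\mathcal E(\hat Q)\ge\frac14\int_{\Theta_0}E_X(\hat Q-Q)^2d\tau,\qquad|Q_\omega(\tau)-\tau|\ge\frac23\epsilon|\phi_{\Theta_0}(\tau)|.$$

The same testing argument gives the lower bound $c\epsilon^2\ge cr$. ∎

### S4 Proof of Theorem 3

Write $r_t=t\log(p)/n$. We use the following *staircase model*. Let $V$, $W$ and $U$ be independent and uniform on $\{1,\ldots,N\}$, $\{1,\ldots,m\}$ and $(0,1)$, respectively. Put

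$$\epsilon=\theta_0/N,\qquad\pi_j=a_0+(j-1)\epsilon,\qquad Y=\tfrac12\{U+I(U>\pi_V)\}.$$

The conditional density is 2 on $[0,1]$, except on the gap $[\pi_V/2,(1+\pi_V)/2]$, where $F=\pi_V$. For $\tau\in(\pi_j,\pi_{j+1}]$,

$$Q(\tau)=\tfrac12\{\tau+I(V\le j)\}.$$

Outside $(a_0,b_0]$, the quantiles do not depend on the covariates. Let $H_j$ be the middle third of $(\pi_j,\pi_{j+1})$.

**Part (i): small models underfit.** Take $m=s$, $N=\lceil2t/s\rceil+1$, and the covariates $x_{j,l}=I(V\le j,W=l)$. This law belongs to $\mathcal P_b(s,p)$. Any selection of $t$ covariates omits at least half of those with $j<N$.

If $x_{j,l}$ is omitted, the fit is the same on the cells $(V,W)=(j,l)$ and $(j+1,l)$. Their gaps overlap in an interval of length $(1-\epsilon)/2\ge1/4$. For $y$ in this overlap and $\tau\in H_j$, the indicator $I(Q>y)$ differs between the two cells. The integrand in (3) is thus at least $\epsilon/3$ on one of them.

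Each omitted covariate contributes at least $\epsilon^2/(36Ns)$, and different ones involve disjoint sets of $(\tau,W)$. Consequently,

$$\mathcal E\ge\epsilon^2/144\ge c\min(1,s/t)^2.\tag{16}$$

**Part (i): large models overfit.** Now let the covariates be independent fair signs, and let $Y$ be uniform on $(0,1)$ and independent of them. Let $G\in[0,1]$ be the value of $\mathcal U_n$ at the truth minus its value at the SCQR solution.

We first bound $EG$ from below. Put $\psi(y)=K^{-1}\sum_k\{\tau_k-I(y\le\tau_k)\}$, so that $E|\psi(Y)|\ge\kappa^2$. With $\operatorname{sign}(0)=1$, the variables $\tilde x_{ih}=x_{ih}\operatorname{sign}\psi(Y_i)$ are independent fair signs, independent of the responses.

Take $t$ disjoint blocks of $\lfloor p/t\rfloor$ covariates. In block $l$, let $h_l$ be the first maximizer of $\sum_i\tilde x_{ih}$. By Lemma 2 and the sub-Gaussian maximal inequality, $\mu=E\tilde x_{ih_l}$ satisfies

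$$c\log(p)/n\le\mu^2\le2\log(p)/n.$$

Consider the feasible fit that adds $v_i=\lambda\sum_lx_{ih_l}$ to every true quantile. We have

$$\rho_\tau(z-v)-\rho_\tau(z)\le-v\{\tau-I(z\le0)\}+|v|I(|z|\le|v|).$$

Since $|v_i|$ is independent of $Y_i$,

$$EG\ge\lambda t\mu E|\psi(Y)|-2\lambda^2(t+t^2\mu^2).$$

Here $t\mu^2\le1$. Choosing $\lambda=\mu E|\psi(Y)|/8$ gives $EG\ge cr_t$.

Next let $u_k=\hat{\boldsymbol\beta}_k-(\tau_k,0,\ldots,0)^\top$. For every $u$, we have $E(\mathbf X^\top u)^2=\|u\|_2^2$ and $E(\mathbf X^\top u)^4\le3\|u\|_2^4$. The Paley–Zygmund inequality gives

$$P(|\mathbf X^\top u|\ge\|u\|_2/2)\ge3/16.\tag{17}$$

By (V1) and $r_t\le r_0$, there is an event $\Omega$ of probability at least $1-e^{-cn}$ on which $\mathbb P_n|\mathbf X^\top u|\ge\|u\|_2/16$ for all $u$ with at most $t$ nonzero slopes.

Replacing any one $\hat{\boldsymbol\beta}_k$ by the true intercept-only vector is feasible. Its empirical check loss is therefore at most one, so $\mathbb P_n|\mathbf X^\top u_k|\le1+1/\kappa$. Hence $\max_k\|u_k\|_2\le C$ on $\Omega$.

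Let $z_k=\mathbb P_n[\mathbf X\{\tau_k-I(Y\le\tau_k)\}]$. Hoeffding's inequality gives $E\|z_k\|_\infty^2\le C\log(p)/n$. By convexity of the loss, $G\le K^{-1}\sum_k\sqrt{t+1}\,\|z_k\|_\infty\|u_k\|_2$. Thus

$$cr_t\le EG\le C\sqrt{r_t}\,\Big\{E\,I_\Omega K^{-1}\sum_k\|u_k\|_2^2\Big\}^{1/2}+e^{-cn}.$$

Since $r_t\ge1/n$, the expectation in braces is at least $cr_t$.

For this law, $\mathcal E=\frac12\int_{\Theta_0}E_X(\hat Q-\tau)^2d\tau$. For any $v$, the average of $(v-\tau)^2$ over $(\tau_{k-1},\tau_k]$ is at least $(v-\tau_k)^2/4$. Together with (17), this shows that on $\Omega$,

$$\mathcal E\ge\frac{\theta_0}{8K}\sum_kE_X\min(|\mathbf X^\top u_k|,\kappa)^2\ge\frac cK\sum_k\|u_k\|_2^2.$$

Hence $E\mathcal E\ge cr_t$. Use this bound when $t>sr^{-1/3}$, and (16) otherwise. Part (i) follows.

**Part (ii).** Use the staircase model with $m=t$ and $N=\lceil Ar_t^{-1/3}\rceil$. The constant $A$ is chosen large, and $r_0$ is then chosen small. Let $J=\lfloor\sqrt p\rfloor$, and let $Z_1,\ldots,Z_J$ be independent fair $\{0,1\}$ variables, independent of $(V,W,U)$. The covariates are $I(V\le j)$ and

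$$x_{j,l,h}=I(W=l)\{I(V\le j)-I(V=j)Z_h\}.\tag{18}$$

There are at most $p$ of them, and the law belongs to $\mathcal P_b(1,p)$.

Fix $\tau\in H_j$. Let $G_\tau$ be the empirical check loss of the truth minus that of SQR. Consider the feasible fit $\frac12(\tau+\sum_lx_{j,l,h_l})$. It lowers the true quantile from $(1+\tau)/2$ to $\tau/2$ on $\{V=j,Z_{h_W}=1\}$, and leaves it unchanged elsewhere. By (2), each affected observation reduces the total loss by at least $\alpha_i/2$, where

$$\alpha_i=I(U_i\le\pi_j)-\tau,\qquad|\alpha_i|\ge\kappa,\qquad E\alpha_i\ge-\epsilon.$$

Choose $h_l$ to maximize $\sum_i\alpha_iZ_{ih}$ over the observations in cell $(j,l)$. The cell size has mean $n/(Nt)\ge2\log p$, and is at least half its mean with probability at least $1/2$. Write $Z_{ih}=(1+\sigma_{ih})/2$ and apply Lemma 2 conditionally on the variables $(V_i,W_i,U_i)$. For large $A$,

$$EG_\tau\ge c\sqrt{r_t/N}-\frac{\theta_0}{4N^2}\ge c_1\sqrt{r_t/N}.\tag{19}$$

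Let $\hat Q_\tau$ be the truncated SQR fit and $Q_\tau$ the true curve. Truncation reduces the empirical loss, and the population excess loss is nonnegative. Hence $G_\tau\le(\mathbb P-\mathbb P_n)\ell$, where $\ell=\rho_\tau(Y-\hat Q_\tau)-\rho_\tau(Y-Q_\tau)$.

For each $y$, apply Lemma 1 to the integrand in (2), with $\Pi=p^t(n+1)^{t+1}$. Integrating over $y$ gives

$$EG_\tau\le\eta\,E\,E_X|\hat Q_\tau-Q_\tau|+C_1r_t/\eta.$$

Take $\eta=(2C_1/c_1)\sqrt{Nr_t}$, which is at most one for small $r_0$. Comparison with (19) yields

$$E\,E_X|\hat Q_\tau-Q_\tau|\ge c_2/N.$$

For $z\le\epsilon/4$, no gap level $\pi_{j'}$ is within $z$ of $\tau$. The set $\{y:|F(y|\mathbf X)-\tau|\le z\}$ therefore has length $z$. By (3), the expected excess loss at level $\tau$ is at least $z(c_2/N-z)$. Choose $z=\min(c_2/2,\theta_0/4)/N$ and integrate over $\bigcup_jH_j$. This gives

$$E\mathcal E\ge c/N^2\ge cr_t^{2/3}.$$

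∎

### S5 Proof of Proposition 2

Use the variables and covariates (18), now with $m=s$ and $N=\lceil Ar^{-1/3}\rceil$. For labels $\omega(j,l)\in\{1,\ldots,J\}$, let

$$Y=I\big(U>\pi_{V+Z_{\omega(V,W)}}\big).$$

For $\tau\in(\pi_j,\pi_{j+1}]$, the conditional quantile is $\sum_lx_{j,l,\omega(j,l)}$. At all other levels it is constant. Thus at most $s$ covariates are active at each level.

Changing one label changes the law of the sample by a Kullback–Leibler divergence of at most

$$\frac{n\epsilon^2}{\kappa^2Ns}\le\frac{\log p}{\kappa^2A^3}\le\frac14\log J,$$

for large $A$. Give the labels independent uniform priors. By Fano's inequality, any estimate of one label is wrong with probability at least $1/2$, even when the others are known.

Fix $\tau\in H_j$ and $y\in(0,1)$. On cell $(j,l)$, we have $I(Q\le y)=Z_{\omega(j,l)}$ and $|F(y)-\tau|\ge\epsilon/3$. Distinct $Z_h$ disagree with probability $1/2$. Hence $I(\hat Q\le y)$ can have disagreement probability below $1/4$ on this cell with at most one of them. By Fano's bound, its expected disagreement with $Z_{\omega(j,l)}$ is at least $1/8$.

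Summing in (3) gives a Bayes risk of at least $\epsilon^2/72\ge cr^{2/3}$. The bound for $\mathcal D$ follows from (11). ∎
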